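# Local optima in large average submatrix problems with general entries: universality and a Poisson counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L_n(k)$ count the $k\times k$ submatrices of an $n\times n$ random matrix whose average cannot be raised by changing only rows or only columns. Bhamidi, Dey and Nobel proved a central limit theorem for $L_n(k)$ with Gaussian entries and asked about other distributions. We study this question for fixed $k\ge2$ and i.i.d. entries with an atomless law. For every such law the mean is at least $c\,n^k/(\log n)^{(k-1)^2}$, and the central limit theorem holds provided the variance is at least $n^{2k-2+\varepsilon}$. We verify this condition, and compute the variance exponent, for three classes of regular tails. We then show that the exponent $2k-2$ is optimal. For each $k\ge2$ we construct a density, with upper tail between two Gaussian tails, for which along a subsequence the variance has order $n^{2k-2}$ and the central limit theorem fails. For $k\ge3$ the limit along that subsequence is a centered and reflected Poisson law.

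## 1. Introduction

A common way to find structure in a data matrix is to look for submatrices with large average. The LAS procedure of Shabalin, Weigman, Perou and Nobel [13] does this by optimizing alternately over rows and columns. Its fixed points are called locally optimal submatrices, and their number $L_n(k)$ measures how rugged the search landscape is.

For independent standard Gaussian entries and fixed $k\ge2$, Bhamidi, Dey and Nobel [2] showed that
$$
\mathbb E L_n(k)\asymp \frac{n^k}{(\log n)^{(k-1)/2}},\qquad \operatorname{Var}L_n(k)\asymp\Big(\frac{n}{\sqrt{\log n}}\Big)^{2k^2/(k+1)},
$$
and that $L_n(k)$ is asymptotically normal. Their proofs use Gaussian extreme value theory and the independence of the components of the ANOVA decomposition. They pose the extension to general distributions as an open question. For $k=1$ the count depends only on the ranks of the entries, so it is asymptotically normal for every atomless law [1]. One might expect the same for all $k$.

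In this paper we examine how far these results extend, for fixed $k\ge2$ and atomless entry laws. The mean is universal up to logarithmic factors. The variance is not: we find exponents ranging from $2k-2+1/k$ for uniform entries to $2k-1$ for exponential or Cauchy entries. Normality holds, with no moment or tail assumption, whenever the variance is at least $n^{2k-2+\varepsilon}$ for some $\varepsilon>0$.

Our main example shows that normality can fail at variance $n^{2k-2}$. Any atomless law with $-\log \mathbb P(X>x)\sim x^2/2$ obeys the central limit theorem, but the weaker condition $-\log \mathbb P(X>x)\asymp x^2$ allows Poisson fluctuations along a subsequence when $k\ge3$.

### 1.1. Outline of the paper

Section 2 states the results and discusses related work, and Section 3 collects preliminary estimates. The bounds valid for all laws are proved in Section 4, the variance asymptotics in Section 5, and the central limit theorem in Section 6. Section 7 analyzes the counterexample and can be read directly after Section 3.

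## 2. Statement and discussion of principal results

### 2.1. Basic definitions and notation

Throughout, $k\ge2$ is fixed and $n$ is large. The matrix $W=(w_{ij})_{i,j\in[n]}$ has independent entries with a common atomless law $F$. We write $X,X_1,X_2,\dots$ for independent variables with law $F$, and put $S_m=X_1+\dots+X_m$.

A *line* is a row or a column. Let $\lambda=I\times J$ with $|I|=|J|=k$. The *line sums* of $\lambda$ are the $2k$ row and column sums of the corresponding submatrix. A row outside $I$ *beats* $\lambda$ if its sum over $J$ exceeds the least row sum of $\lambda$, and similarly for columns. We call $\lambda$ *locally optimal* if no line beats it. Ties have probability zero and are ignored. We write $L=L_n(k)$ for the number of local optima, and
$$
\widetilde L_n=(L-\mathbb EL)/\sqrt{\operatorname{Var}L}.
$$

Positive constants $c,C$ depend only on $k$ unless we say otherwise. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

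### 2.2. Bounds valid for all laws

**Theorem 2.1 (Mean and concentration).** *For $n\ge n_0(k)$ and every atomless $F$:*

(a) *$c\,n^k(\log n)^{-(k-1)^2}\le \mathbb EL\le\binom nk$.*

(b) *$\operatorname{Var}L\le Cn^{2k-1}$. In particular $L/\mathbb EL\to1$ in probability, uniformly in $F$.*

(c) *If $k=2$ and $F$ is exponential, then $\mathbb EL\asymp n^2/\log n$. Thus the lower bound in (a) is sharp for $k=2$.*

### 2.3. Variance and asymptotic normality

Put $\Lambda(x)=-\log\mathbb P(X>x)$. We consider three classes of atomless laws, each with an exponent $\gamma$.

- **Bounded tails.** $F$ has a finite right endpoint $x_+$, and $\mathbb P(X\ge x_+-y)$ is regularly varying as $y\downarrow0$ with index $\alpha\in(0,\infty)$. Set $\gamma=2-1/k$.
- **Light tails.** $\Lambda$ is regularly varying at infinity with index $\beta\in(1,\infty)$. Set
$$\gamma=2\Big(\frac{k}{k-1+2^{1/(\beta-1)}}\Big)^{\beta-1}.$$
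- **Exponential or heavier tails.** $\Lambda$ is regularly varying at infinity with index $\beta\in[0,1]$, and $\mathbb P(X<-x)\le\mathbb P(X>x)^{c_0}$ for some $c_0>0$ and all large $x$. Set $\gamma=1$.

These classes include the uniform, beta, Gaussian, Weibull, gamma, Laplace, lognormal, Pareto and Student laws.

**Theorem 2.2 (Variance behavior).** *If $F$ is a fixed law in one of the three classes, then $\operatorname{Var}L=n^{2k-\gamma+o(1)}$.*

For $\beta=2$ this gives the exponent $2k^2/(k+1)$ of [2]. The third class shows that the exponent in Theorem 2.1(b) is attained.

Let $\kappa_m$ denote the $m$th cumulant.

**Theorem 2.3 (Central limit theorem).** *For each $m\ge2$, all $n\ge n_0(k,m)$ and every atomless $F$,*
$$
|\kappa_m(L)|\le C_{k,m}\,n^{m(k-1)+1}(\log n)^{2m-2}.\tag{2.1}
$$
*Consequently, if $\varepsilon>0$ is fixed and $\operatorname{Var}L\ge n^{2k-2+\varepsilon}$ along a sequence $n\to\infty$, then $\widetilde L_n\Rightarrow \mathrm N(0,1)$ along that sequence. Here $F$ may depend on $n$.*

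Since $\gamma<2$ in all three classes, we obtain the following.

**Corollary 2.4.** *For every law covered by Theorem 2.2, $\widetilde L_n\Rightarrow\mathrm N(0,1)$.*

### 2.4. A law with Poisson fluctuations

Let $K=k+1$ and $n_j=2^{K^{2j}}$ for $j\ge1$. Let $\xi$ be a positive integer variable with $\mathbb P(\xi>j)=n_j^{-2}$, and let $V$ be independent of $\xi$ and uniform on $(0,1)$. Define
$$
X=K^{\xi}-\exp\big(-2^{n_\xi}V\big).\tag{2.2}
$$
This variable is positive and has a density. For $K^j\le x<K^{j+1}$ we have $n_{j+1}^{-2}\le\mathbb P(X>x)\le n_j^{-2}$. Hence, for large $x$,
$$
e^{-Cx^2}\le\mathbb P(X>x)\le e^{-cx^2}.
$$

**Theorem 2.5 (Failure of normality).** *Let $F$ be the law of (2.2), and let $n\to\infty$ along $(n_j)$. Put $c_k=2^{1-k}/(k-1)!$.*

(a) *If $k\ge3$, then $\operatorname{Var}L\sim c_k^2n^{2k-2}$ and*
$$\widetilde L_n\Rightarrow1-\mathrm{Poisson}(1).$$

(b) *If $k=2$, then $\operatorname{Var}L\asymp n^2$, and no subsequence of $(\widetilde L_{n_j})$ has a normal limit.*

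Thus for every $k\ge2$ the exponent $2k-2$ in Theorem 2.3 cannot be lowered.

**Remark.** The example combines two effects. At size $n_j$, nearly all comparisons between competitive lines are decided by their smallest entries. The count then behaves like a rank statistic, and its leading Gaussian fluctuation cancels exactly. In addition, a Poisson number of entries come from the next scale. Each of them lowers the count by about $c_kn^{k-1}$.

### 2.5. Discussion

#### 2.5.1. Large average submatrices

The closest earlier work is [2]. For Gaussian entries it gives the logarithmic factors and a rate of convergence, which we do not recover. Later work on Gaussian entries treats the performance of LAS and the overlap gap property [7], online algorithms [3], and tensors [6, 8]. We know of no earlier limit theorem for $L_n(k)$ with $k\ge2$ and non-Gaussian entries.

#### 2.5.2. Cumulants and degeneracy

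We replace the Stein argument of [2] by Janson's cumulant criterion [10]. His dependency graph bound is not useful here, because even submatrices with no common line are dependent. We work instead with a random dependency graph built from a coupling.

The loss of a leading Hoeffding component is familiar from subgraph counts in random graphs [11], and the overlap calculation in Section 7 is of the kind used for those counts [12].

#### 2.5.3. Open questions

We do not know the optimal power of the logarithm in Theorem 2.1(a) for $k\ge3$. We also leave open whether $\operatorname{Var}L/n^{2k-2}\to\infty$ suffices for normality, and whether a fixed law can have a non-normal limit along the full sequence of $n$.

## 3. Preliminary results

### 3.1. Counting and truncation

The function $H(x)=\mathbb P(S_k>x)$ is continuous. Put
$$
q=(\log n)^2/n,
$$
and choose $t,\tau$ with $H(t)=q$ and $H(\tau)=1/n$. Let $\mathcal G$ be the event that over every $k$-set of columns at least $2k$ rows have sum greater than $t$, and that the same holds with rows and columns exchanged.

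**Lemma 3.1.** (a) *A $k$-set of rows, or of columns, belongs to at most one local optimum. Hence $L\le\binom nk$, and each line belongs to at most $n^{k-1}$ local optima.*

(b) *$\mathbb P(\mathcal G^c)$ is negligible, uniformly in $F$. On $\mathcal G$, all line sums of all local optima exceed $t$. This remains true after altering one entry or deleting one line of $W$.*

*Proof.* The columns of a local optimum are the $k$ best columns for its rows, and conversely. This gives (a) and the deterministic assertions in (b). Finally,
$$
\mathbb P(\mathcal G^c)\le2n^k\,\mathbb P(\mathrm{Bin}(n,q)<2k)\le4k\,n^{3k}(1-q)^{n-2k}.\qquad∎
$$

### 3.2. The Hoeffding decomposition

A square integrable function $f$ of independent variables has an orthogonal decomposition $f=\sum_Tf_T$ indexed by sets of variables [5, 9]. Let $\Delta_ef$ be the change in $f$ when variable $e$ is replaced by an independent copy, and let $\Delta_S=\prod_{e\in S}\Delta_e$. Then
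$$\mathbb E(\Delta_Sf)^2=2^{|S|}\sum_{T\supseteq S}\mathbb Ef_T^2.$$
It follows that
$$
\sum_e\mathbb Ef_{\{e\}}^2\le\operatorname{Var}f\le\sum_e\mathbb E(\Delta_ef)^2,\tag{3.1}
$$
$$
\operatorname{Var}f\le\sum_e\mathbb Ef_{\{e\}}^2+\sum_{|S|=2}\mathbb E(\Delta_Sf)^2.\tag{3.2}
$$
Here $f_{\{e\}}$ is the centered conditional expectation of $f$ given variable $e$.

### 3.3. Tail estimates

We need a standard large deviation bound.

**Lemma 3.2.** *Suppose $\Lambda$ is regularly varying with index $\beta>0$, and let $b\to\infty$. For fixed $0<y<y'$,*
$$\mathbb P(yb<X\le y'b)=e^{-(y^\beta+o(1))\Lambda(b)}.$$
*For a fixed nonempty Borel set $D\subseteq[0,\infty)^m$,*
$$
\mathbb P\big((X_1^+,\dots,X_m^+)/b\in D\big)\le\exp\Big\{-\Big(\inf_{y\in D}\sum_iy_i^\beta-o(1)\Big)\Lambda(b)\Big\}.
$$

*Proof.* The first claim follows from regular variation. For the second, cap each coordinate at a large constant and round it down to a fine grid. There are finitely many outcomes $z$. By independence, each has probability at most $\exp\{-(\sum z_i^\beta-o(1))\Lambda(b)\}$. If $z$ comes from a point of $D$, then $\sum z_i^\beta$ is at least the infimum minus an error that vanishes with the mesh. ∎

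## 4. Proofs of the universal bounds

*Proof of Theorem 2.1.* (a) The upper bound is Lemma 3.1(a). For the lower bound, write the entries as $Q(U_{ab})$, with $Q$ nonincreasing and the $U_{ab}$ independent and uniform. The set
$$A=\Big\{u\in(0,1)^k:\sum_aQ(u_a)>\tau\Big\}$$
is symmetric, is closed under decreasing coordinates, and has volume $1/n$.

For $j\in\{1,2,\dots\}^k$ let $R_j=\prod_a[2^{-j_a},2^{1-j_a})$. This box has volume $2^{-|j|}$, where $|j|=\sum j_a$. If $R_j$ meets $A$, then $R_{j+(1,\dots,1)}\subseteq A$. Therefore $\mathcal J=\{j:R_j\subseteq A\}$ satisfies $\sum_{j\in\mathcal J}2^{-|j|}\ge2^{-k}/n$.

We also have $\sum_{|j|>s}2^{-|j|}\le Cs^{k-1}2^{-s}$. This is at most $2^{-k-1}/n$ for $s=\lceil\log_2(C'n(\log n)^{k-1})\rceil$ with $C'$ large. Hence
$$
\sum_{j\in\mathcal J}2^{-k|j|}\ge2^{-(k-1)s}\,\frac{2^{-k-1}}n\ge\frac{c}{n^k(\log n)^{(k-1)^2}}.\tag{4.1}
$$

For $j\in\mathcal J$, consider the event that for all $a,b\in[k]$ the variable $U_{ab}$ lies in the dyadic interval of index $j_{a+b}$, with subscripts modulo $k$. These events are disjoint and have probabilities $2^{-k|j|}$. Each forces all line sums of $[k]\times[k]$ above $\tau$. Independently, all outside lines have sum at most $\tau$ with probability $(1-1/n)^{2(n-k)}\ge e^{-2}$. Multiplying (4.1) by $e^{-2}\binom nk^2$ proves (a).

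(b) Let $N$ be the number of column sets $J$ for which row 1 is among the $k$ best rows. Whether $J$ belongs to a local optimum is determined by its $k$ best rows and their entries. So resampling row 1 changes $L$ by at most $N+N'$, where $N'$ has the same law as $N$.

Each event counted by $N$ has probability $k/n$, and the events for disjoint sets $J$ are independent. Thus
$$\mathbb EN^2\le n^{2k}(k/n)^2+Cn^{2k-1}(k/n)\le Cn^{2k-2}.$$
Now apply (3.1) with the rows as variables.

(c) We may take rate one, so that $H(x)=(1+x)e^{-x}$. Write the row sums of $[2]\times[2]$ as $\tau+x_1,\tau+x_2$ and its column sums as $\tau+x_3,\tau+x_4$. Put $s=x_1+x_2=x_3+x_4$ and $m=\max(0,-x_1,\dots,-x_4)$. Then $m\le\tau$ and $\max|x_i|\le s+3m$.

The density of $(x_1,x_2,x_3)$ is at most $(\tau+|x_1|)e^{-2\tau-s}$. Since
$$nH(\tau-m)=e^m\,\frac{1+\tau-m}{1+\tau}\ge\frac{e^m}{1+m},$$
the conditional probability of local optimality is at most $Ce^{-3m}$. Integrating bounds the probability of local optimality by $C\tau e^{-2\tau}\le C/(n^2\log n)$. Together with (a), this proves (c). ∎

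## 5. Variance asymptotics

In this section constants may depend on $F$ and on auxiliary parameters that are fixed as $n\to\infty$.

### 5.1. Two general estimates

Let $q_1=\mathbb P(X+S_{k-1}>t,\ X+S'_{k-1}>t)$, where $S'_{k-1}$ is an independent copy of $S_{k-1}$.

**Lemma 5.1.** $\operatorname{Var}L\le Cn^{2k}q_1$.

*Proof.* Resample $w_{11}$, and suppose $\mathcal G$ holds for both matrices. Suppose $I\times J$ is locally optimal in one matrix and is beaten by a row in the other. Then $1\in J$, and in one of the two matrices row 1 has sum greater than $t$ over $J$. The same holds with rows and columns exchanged. By Lemma 3.1(a), the change in $L$ is at most a sum of boundedly many variables distributed as
$$N=\#\Big\{J\ni1:\ |J|=k,\ \sum_{j\in J}w_{1j}>t\Big\}.$$
We have $\mathbb EN^2\le n^{2k-2}q_1+Cn^{2k-3}q$. Jensen's inequality gives $q_1\ge q^2\ge q/n$. The claim follows from (3.1). ∎

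For lower bounds, let $h(x)$ be the expectation of $L$ when $w_{11}$ is set equal to $x$. Then
$$h(x)=\text{constant}+h_+(x)-h_-(x).$$
Here $h_+(x)$ is the expected number of local optima containing the cell $(1,1)$, and it is nondecreasing in $x$. The term $h_-(x)$ is the expected number of $\lambda$ that contain exactly one of row 1 and column 1, and are beaten by the other of these two lines and by no further line.

Let $x_0$ be a median of $F$. Suppose that $|h(x)-h(x')|\ge g>0$ whenever $x\in A$ and $x'\le x_0$. Then (3.1) and symmetry give
$$
\operatorname{Var}L\ge n^2\operatorname{Var}h(X)\ge\tfrac12n^2\,\mathbb P(X\in A)\,g^2.\tag{5.1}
$$

### 5.2. Proof of Theorem 2.2

**Case 1. Bounded tails.** Call $x_+-w_{ij}$ the *deficit* of an entry. Let $G_m$ be the distribution function of a sum of $m$ deficits, and put $G=G_1$.

A deficit conditioned to be at most $y$, and divided by $y$, converges in law as $y\downarrow0$ to the distribution function $u^\alpha$ on $[0,1]$. So $G_m(y)/G(y)^m$ has a positive limit. In particular $G_k\ge cG^k$ everywhere. Choose $a=a_n$ with $G_k(a)=1/n$ and put $\nu=k\alpha$. Then $G(a)\asymp n^{-1/k}$ and $nG_k(ya)\to y^\nu$.

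We have $q_1\le G(kx_+-t)^{2k-1}\le Cq^{2-1/k}$, so Lemma 5.1 gives the upper bound.

For the lower bound fix $0<\eta<1-k^{-\nu}$ and $y\ge1$, and suppose $x_+-x\in[ya,(y+1)a]$. The constants in (5.2) and (5.3) below do not depend on $y$, provided $n\ge n_0(y)$.

Let $\lambda$ contain $(1,1)$, and let $M$ be the largest of its other $k^2-1$ deficits. Some row and some column of $\lambda$ have total deficit at least $\max(ya,M)$. Given its entries, $\lambda$ is therefore locally optimal with probability at most
$$\exp\big\{-(n-k)\big[(2-\eta)G_k(ya)+c\eta\,G(M)^k\big]\big\}.$$
Since $G(M)$ is the maximum of $k^2-1$ uniform variables, integrating and summing over $\lambda$ gives
$$
h_+(x)\le Cn^{k-2+1/k}e^{-(2-\eta)y^\nu}.\tag{5.2}
$$

There are at least $cn^{2k-1}$ sets $\lambda=I\times J$ with $1\in J$ and $1\notin I$. For each of them impose three conditions:

- the first row of $\lambda$ has all its deficits in $[(y/k+1)a,(y/k+2)a]$;
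- the other deficits of $\lambda$ are at most $a$;
- row 1 has total deficit at most $a$ over $J\setminus\{1\}$.

These hold with probability at least $cy^{-k}n^{-k-(k-1)/k}$, and they imply that row 1 beats $\lambda$. They also bound the total deficit of each row of $\lambda$ by $(y+2k)a$, and of each column by $(y/k+k+1)a$. Requiring that no other line beats $\lambda$, we obtain
$$
h_-(x)\ge cy^{-k}n^{k-2+1/k}\exp\{-(y+2k)^\nu-(y/k+k+1)^\nu\}.\tag{5.3}
$$

Since $1+k^{-\nu}<2-\eta$, we can fix $y$ so large that the right side of (5.3) is at least twice that of (5.2). For $x'\le x_0$, no $k$-term sum containing $x'$ can exceed $t$, because $t\to kx_+$. So $h_\pm(x')$ are negligible by Lemma 3.1(b). Now (5.1) gives
$$\operatorname{Var}L\ge cn^2\,n^{-1/k}\,n^{2(k-2+1/k)}=cn^{2k-2+1/k}.$$

**Case 2. Light tails.** Choose $b$ with $\Lambda(b)=\log n$. Lemma 3.2 and convexity give
$$\mathbb P(S_m>yb)=n^{-m^{1-\beta}y^\beta+o(1)}\qquad(y>0).$$
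Hence $t/b\to\theta:=k^{1-1/\beta}$. Consider
$$\min\{y^\beta+2(k-1)z^\beta:\ y,z\ge0,\ y+(k-1)z\ge\theta\}.$$
The minimizer $(y_*,z_*)$ satisfies the constraint with equality and has $y_*=2^{1/(\beta-1)}z_*$. Substituting shows that the minimum is $\gamma$. Lemma 3.2 and convexity give $q_1\le n^{-\gamma+o(1)}$, and Lemma 5.1 gives the upper bound.

For the lower bound put $\omega=(k-1)z_*^\beta$. Since $z_*<\theta/k$, we have $\omega<1$.

Let $x\ge y_*b$, and let $\lambda$ contain column 1 but not row 1. By Theorem 2.1(a), the probability that no line other than row 1 beats $\lambda$ is at least $n^{-k-o(1)}$. For fixed $\delta>0$, the probability that all row sums of $\lambda$ exceed $(\theta+\delta)b$ is at most $n^{-k-c}$, which is of smaller order. Independently of both events, row 1 has sum greater than $(\theta+\delta)b$ with probability at least $n^{-\omega-O(\delta)-o(1)}$. Summing over $\lambda$ and letting $\delta\downarrow0$ gives
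$$
h_-(x)\ge n^{k-1-\omega-o(1)}\qquad(x\ge y_*b).\tag{5.4}
$$

Next let $\Phi(\eta)$ be the minimum of $\sum_{(i,j)\ne(1,1)}y_{ij}^\beta$ over nonnegative $k\times k$ matrices with $y_{11}=y_*+\eta$ and all line sums at least $\theta-\eta$. At $\eta=0$, the row constraints alone give the minimum $\omega+k-1$. By strict convexity, it is attained only when the other entries of row 1 equal $z_*$ and all entries in the other rows equal $\theta/k$. In that matrix the second column has sum less than $\theta$. Thus $\Phi(0)>\omega+k-1$.

By compactness we can fix $\eta>0$ with $\Phi(\eta)>\omega+k-1$. Lemmas 3.1(b) and 3.2 then give
$$
h_+(x)\le n^{2k-2-\Phi(\eta)+o(1)}\le n^{k-1-\omega-c}\qquad(x\le(y_*+\eta)b).\tag{5.5}
$$

Finally, each $\lambda$ counted by $h_-$ is a local optimum after one line is deleted. For $x'\le x_0$, Lemma 3.1 therefore gives, up to a negligible term,
$$
h_-(x')\le2n^{k-1}\,\mathbb P(S_{k-1}>t-x_0)\le n^{k-2+o(1)}.\tag{5.6}
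$$
By (5.4)–(5.6), we may apply (5.1) with $A=[y_*b,(y_*+\eta)b]$ and $g=n^{k-1-\omega-o(1)}$. This gives
$$\operatorname{Var}L\ge n^{2k-y_*^\beta-2\omega-o(1)}=n^{2k-\gamma-o(1)}.$$

**Case 3. Exponential or heavier tails.** The upper bound is Theorem 2.1(b). For the lower bound we place $k$ large entries in one row. Fix $\delta\in(0,1)$ and choose $T$ with $\mathbb P(X>T)=n^{-1-\delta}$. For small enough $\eta,c>0$,
$$
\mathbb P(S_k>(1-\eta)T)\le n^{-1-c},\qquad\mathbb P(X<-\eta T/k)\le n^{-c}.\tag{5.7}
$$
For $\beta>0$, the first bound follows from Lemma 3.2 and $\sum y_i^\beta\ge(\sum y_i)^\beta$. For $\beta=0$ it follows from a union bound over the summands. The second bound follows from the lower tail assumption.

Form $W'$ by replacing $w_{11},\dots,w_{1k}$ with independent variables conditioned to exceed $T$. The local optima that avoid row 1 and columns $1,\dots,k$ are the same in $W$ and $W'$. We count the other local optima $I\times J$ of $W'$. At most one has $J=[k]$, and the rest are of two kinds.

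- Suppose $1\in I$ and $J\ne[k]$. Then some column outside $[k]$ has a larger sum over $I$ than some column in $[k]$. So either a column outside $[k]$ has sum greater than $(1-\eta)T$ over $I$, or an entry of $(I\setminus\{1\})\times[k]$ is less than $-\eta T/k$. For each $I$ this has probability $O(n^{-c})$, by (5.7).
- Suppose $1\notin I$ and $J$ meets $[k]$. Then either a row other than row 1 has sum greater than $(1-\eta)T$ over $J$, or an entry of $\{1\}\times J$ is less than $-\eta T/k$. For each $J$ this has probability $O(n^{-c})$.

By Lemma 3.1(a), these two kinds contribute $O(n^{k-1-c})$ in expectation. In $W$, the local optima containing row 1 alone contribute $k\,\mathbb EL/n$. Theorem 2.1(a) now gives
$$g:=\mathbb EL(W)-\mathbb EL(W')\ge n^{k-1-o(1)}.$$

Let $N_i$ count the $k$-sets of entries of row $i$ that all exceed $T$. The $N_i$ are independent, with $\mathbb EN_i\asymp n^{-k\delta}$ and $\mathbb EN_i^2\le C\,\mathbb EN_i$. By symmetry, $\operatorname{Cov}(L,N_i)=-g\,\mathbb EN_i$. The Cauchy–Schwarz inequality yields
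$$
\operatorname{Var}L\ge\frac{\operatorname{Cov}(L,\sum_iN_i)^2}{\operatorname{Var}\sum_iN_i}\ge cn\,g^2\,\mathbb EN_1\ge n^{2k-1-k\delta-o(1)}.
$$
Since $\delta$ was arbitrary, the proof is complete. ∎

## 6. Proof of the central limit theorem

Constants in this section depend only on $k$ and $m$. Let $Z_\lambda$ indicate that $\lambda$ is locally optimal and that all its line sums exceed $t$. By Lemma 3.1, $L$ and $\sum_\lambda Z_\lambda$ are both at most $n^k$ and differ with negligible probability. It therefore suffices to prove (2.1) for $\sum_\lambda Z_\lambda$.

The $m$th cumulant of this sum is the sum, over tuples $(\lambda_1,\dots,\lambda_m)$, of
$$
\kappa(Z_{\lambda_1},\dots,Z_{\lambda_m})=\sum_\pi\mu(\pi)\prod_{B\in\pi}\mathbb E\prod_{a\in B}Z_{\lambda_a}.\tag{6.1}
$$
Here $\pi$ runs over partitions of $[m]$, and $\mu(\pi)=(-1)^{|\pi|-1}(|\pi|-1)!$.

Fix a tuple. Join $a,a'\in[m]$ when $\lambda_a$ and $\lambda_{a'}$ share a line, and call the connected components *clusters*. Let $r$ be their number. The lines of a cluster are the lines of its submatrices, so different clusters have no line in common.

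**Step 1. A coupling.** For a cell $e$, let $T(e)$ be the set of $a$ such that the row or the column of $e$ belongs to $\lambda_a$. Take independent variables $w_e^T$ with law $F$, one for each cell $e$ and each $T\subseteq[m]$. For $B\subseteq[m]$ define the matrix
$$W^B=\big(w_e^{B\cap T(e)}\big)_e,$$
which has the law of $W$. For $a\in B$ put $Z_a^B=Z_{\lambda_a}(W^B)$.

The variable $Z_a^B$ uses only variables $w_e^T$ with $a\in T\subseteq B$. So the families $(Z_a^B)_{a\in B}$ are independent for disjoint sets $B$. Hence (6.1) equals $\mathbb E\sum_\pi\mu(\pi)P_\pi$, where
$$P_\pi=\prod_{B\in\pi}\prod_{a\in B}Z_a^B.$$

**Step 2. A random graph on the clusters.** Join two clusters in a graph $\Gamma$ if, for some index $a$ in one of them and some $B\ni a$, a line of the other has sum greater than $t$ along $\lambda_a$ in $W^B$. The sum of a row along $I\times J$ means its sum over $J$, and the sum of a column means its sum over $I$.

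This event has probability at most $Cq$. It depends only on cells where a line of one cluster crosses a line of the other, and these sets of cells are disjoint for different pairs of clusters. So the edges of $\Gamma$ are independent. Summing over spanning trees gives, for large $n$,
$$
\mathbb P(\Gamma\text{ is connected})\le Cq^{r-1},\qquad\mathbb P(\Gamma\text{ has no edges})\ge\tfrac12.\tag{6.2}
$$

**Step 3. Cancellation.** Suppose $\Gamma$ is disconnected, and let $A\subsetneq[m]$ be the union of the clusters in one component. We claim that $Z_a^B=Z_a^{B\cap A}$ for $a\in A\cap B$.

Indeed, the lines of clusters outside $A$ have sum at most $t$ along $\lambda_a$ in both matrices, so they affect neither indicator. Every other relevant cell has $T(e)\subseteq A$, and the two matrices agree there. The same argument applies with $A^c$ in place of $A$. Thus $P_\pi=P_{\pi\wedge\rho}$, where $\rho=\{A,A^c\}$ and $\wedge$ denotes common refinement.

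Write $\sigma\le\pi$ when $\sigma$ refines $\pi$. Since $\mu(\pi)$ is the Möbius function from $\pi$ to the one-block partition, every $\sigma\le\rho$ satisfies
$$\sum_{\pi:\ \pi\wedge\rho\ge\sigma}\mu(\pi)=\sum_{\pi\ge\sigma}\mu(\pi)=0.$$
Downward induction on $\sigma$ gives Weisner's identity $\sum_{\pi:\,\pi\wedge\rho=\sigma}\mu(\pi)=0$. Therefore $\sum_\pi\mu(\pi)P_\pi=0$ whenever $\Gamma$ is disconnected.

**Step 4. A bound on the joint cumulant.** Define $\widehat P_\pi$ in the same way as $P_\pi$, except that lines of other clusters are ignored when deciding whether $\lambda_a$ is beaten. Then $\widehat P_\pi$ is independent of $\Gamma$. Also $P_\pi\le\widehat P_\pi$, with equality when $\Gamma$ has no edges. By (6.2), $\mathbb E\widehat P_\pi\le2\,\mathbb EP_\pi$. Combining this with Step 3 gives
$$
|\kappa(Z_{\lambda_1},\dots,Z_{\lambda_m})|\le Cq^{r-1}\sum_\pi\mathbb EP_\pi.\tag{6.3}
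$$

**Step 5. Summation.** Fix $\pi$ and a partition of $[m]$ into $r$ clusters. Take one independent copy of $W$ for each block of $\pi$. Sum $\mathbb EP_\pi$ over the tuples with the given clusters. The result is at most the expected number of such tuples in which each $\lambda_a$ is locally optimal in the copy assigned to its block.

This number has a deterministic bound. Order each cluster so that every submatrix after the first shares a line with an earlier one. By Lemma 3.1(a), there are at most $n^k$ choices for the first and at most $2km\,n^{k-1}$ for each later one. So there are at most $Cn^{m(k-1)+r}$ tuples. With (6.3) this gives
$$
\Big|\kappa_m\Big(\sum_\lambda Z_\lambda\Big)\Big|\le C\,n^{m(k-1)+1}\sum_{r=1}^m(nq)^{r-1},
$$
which proves (2.1).

Janson's theorem [10, Theorem 1] states that variables with mean zero and variance one converge in law to $\mathrm N(0,1)$ if, for some $m_0$, each cumulant of order $m\ge m_0$ tends to zero. If $\operatorname{Var}L\ge n^{2k-2+\varepsilon}$, then (2.1) gives
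$$|\kappa_m(\widetilde L_n)|\le Cn^{1-m\varepsilon/2}(\log n)^{2m-2},$$
which tends to zero for every $m>2/\varepsilon$. This proves Theorem 2.3. ∎

## 7. Proof of the Poisson limit

### 7.1. A rank statistic

Let $U=(U_e)$ be an $n\times n$ array of independent uniform variables, and put $M_\lambda=\max_{e\in\lambda}U_e$. Call $\lambda$ *rank optimal* if no outside line has all its $k$ values along $\lambda$ below $M_\lambda$. Let $Y_\lambda$ be the indicator of this event, and put $L^*=\sum_\lambda Y_\lambda$. For a line $v$, let $D_v$ count the rank optimal $\lambda$ that contain $v$.

**Lemma 7.1.** *For $d\in\{1,2\}$,*
$$
\sum_{|S|=d}\mathbb E\Big(\sum_\lambda|\Delta_SY_\lambda|\Big)^2\le Cn^{2k-d-1+d/k}.
$$

*Proof.* Put $p_r=(r/n)^{1/k}$, and for $1\le r\le n$ let $Y_\lambda^r=Y_\lambda\mathbf 1\{p_{r-1}<M_\lambda\le p_r\}$. By Minkowski's inequality, it suffices to prove the bound for $Y^r_\lambda$ with an extra factor $r^Ce^{-r/2}$.

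Let $U'$ be the independent copy used to define $\Delta_S$. Regard cells as edges of the complete bipartite graph on the lines. Call an edge *open* if $\min(U_e,U'_e)\le p_r$. Edges are open independently, with probability at most $2p_r$. A *frame* on $\lambda$ is a graph consisting of the $K_{k,k}$ on $\lambda$ and at most two further vertices, each joined to all $k$ vertices on the opposite side of $\lambda$.

Suppose $\Delta_SY_\lambda^r\ne0$. Then $Y_\lambda^r=1$ in one of the $2^d$ versions of the array, so all edges of $\lambda$ are open. For each $e\in S\setminus\lambda$, there are two versions that differ only at $e$ and give different values of $Y^r_\lambda$. So $e$ is one of the $k$ cells of an outside line along $\lambda$, and in one version these $k$ values are all below $M_\lambda\le p_r$.

Thus $S$ lies in an open frame $A$ on $\lambda$. Moreover, no row outside $A$ has all its values along $\lambda$ at most $p_{r-1}$. Such a row would be the same in all versions and would force $Y_\lambda^r=0$ in each.

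Expanding the square gives a sum over pairs of frames $A,A'$ with at least $d$ common edges. Each pair occurs for boundedly many $S$. Write $\mathsf v$ and $\mathsf e$ for numbers of vertices and edges. Using the condition on rows only for rows outside $A\cup A'$, we see that a pair contributes at most
$$
C(2p_r)^{\mathsf e(A\cup A')}\Big(1-\frac{r-1}n\Big)^{n-2k-4}\le Cr^Ce^{-r/2}\,n^{-\mathsf e(A\cup A')/k}.
$$

Put $\varphi=\mathsf v-\mathsf e/k$. Every frame has $\varphi=k$, so $\varphi(A\cup A')=2k-\varphi(A\cap A')$. There are boundedly many isomorphism types of pairs, and each has at most $n^{\mathsf v(A\cup A')}$ realizations. It remains to show that
$$\varphi(A\cap A')\ge d+1-d/k.$$

If $A\cap A'$ has more than $k$ vertices on one side, delete a vertex on that side that is not in $\lambda$. Its degree is at most $k$, so $\varphi$ does not increase. Repeating this, we reach a graph with sides of sizes $a,b\in[1,k]$. Since we started with at least $d$ edges and $k\ge2$, we have $a+b\ge d+1$. This graph satisfies $\varphi\ge a+b-ab/k$. The last expression is nondecreasing in each variable on $[1,k]^2$, so it is at least $d+1-d/k$. ∎

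**Proposition 7.2.** *We have $\operatorname{Var}L^*\le Cn^{2k-3+2/k}$. For each line $v$, $D_v/n^{k-1}\to c_k/2$ in probability.*

*Proof.* By symmetry, $\psi(u)=\mathbb E[L^*\mid U_e=u]$ does not depend on $e$. The variable $L^*$ is a function of the ranks of the $n^2$ values, while $\sum_e\psi(U_e)$ is a function of their order statistics. Ranks and order statistics are independent, so
$$0=\operatorname{Cov}\Big(L^*,\sum_e\psi(U_e)\Big)=n^2\operatorname{Var}\psi(U_{11}).$$
The variance bound now follows from (3.2) and Lemma 7.1 with $d=2$.

Next, $M_\lambda^k$ is distributed as the maximum of $k$ uniform variables. Hence
$$
\mathbb EY_\lambda=\mathbb E(1-M_\lambda^k)^{2(n-k)}=\binom{2n-k}k^{-1},
$$
and therefore
$$
\mathbb ED_v=\frac kn\binom nk^2\binom{2n-k}k^{-1}\sim\frac{c_k}2\,n^{k-1}.
$$
Each $\lambda$ has $2k$ lines, so $\sum_v(\Delta_eD_v)^2\le2k\big(\sum_\lambda|\Delta_eY_\lambda|\big)^2$. By (3.1), symmetry and Lemma 7.1 with $d=1$,
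$$\operatorname{Var}D_v\le Cn^{2k-3+1/k}=o(n^{2k-2}).\qquad∎$$

### 7.2. Proof of Theorem 2.5

Let $n=n_j$. Call an entry a *spike* if its variable $\xi$ exceeds $j$. The number $N$ of spikes has law $\mathrm{Bin}(n^2,n^{-2})$.

We construct $W$ in two stages. First take a matrix $W^0$ whose entries have the law of $X$ given $\xi\le j$. Then, independently, choose the positions and values of the spikes and overwrite those entries. Write $w_e^0=Q(U_e)$, where $Q$ is the decreasing quantile function of the conditional law.

**Step 1. The matrix without spikes.** Since $n_{j-1}=n^{1/K^2}$,
$$\rho:=\mathbb P(\xi=j\mid\xi\le j)\ge\tfrac12n^{-2/K^2}.$$
As $2/K^2<1/k$, we have $p:=q^{1/k}<\rho$ for large $j$. The deficit $f(u)=K^j-Q(u)$ is positive and satisfies
$$
f(u)=e^{-2^n(1-u/\rho)}\quad(u<\rho),\qquad f(u)\ge K^j-K^{j-1}>k\quad(u>\rho).
$$
Consequently $f(u')>kf(u)$ whenever $u\le p$ and $u'>u+2^{-n}\log k$.

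Let $\mathcal G^*$ be the event that:

- any two of the $U_e$ differ by more than $2^{-n}\log k$;
- over every $k$-set of columns at least $2k$ rows have all their values at most $p$, and likewise with rows and columns exchanged.

A union bound and the calculation in Lemma 3.1 show that $\mathcal G^*$ fails with negligible probability.

On $\mathcal G^*$, a $k$-tuple of cells whose maximal $U$-value is at most $p$ has a larger $W^0$-sum than any $k$-tuple with a larger maximal $U$-value. So the $k$ best lines over any $k$-set are exactly those with the smallest maxima. It follows that on $\mathcal G^*$ the local optima of $W^0$ are exactly the rank optima.

**Step 2. Optima removed by spikes.** With probability $1-o(1)$, no two spikes share a line. Fix an integer $s$, and condition on such a configuration of $s$ spikes. The array $U$ is independent of this conditioning.

A submatrix that avoids the $2s$ lines through the spikes is locally optimal in $W$ if and only if it is locally optimal in $W^0$. By symmetry, the expected number of rank optima containing two given lines is $O(n^{k-2})$. Proposition 7.2 therefore shows that the number of local optima of $W^0$ containing at least one of the $2s$ lines is
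$$
(sc_k+o_{\mathbb P}(1))\,n^{k-1}.\tag{7.1}
$$

**Step 3. Optima created by spikes.** We show that the corresponding number for $W$ is $o_{\mathbb P}(n^{k-1})$.

All entries are positive. A $k$-tuple containing a spike has sum greater than $K^{j+1}-1>kK^j$, whereas a $k$-tuple without one has sum less than $kK^j$. Suppose a local optimum $I\times J$ of $W$ contained the column of a spike but not its row. Then every row in $I$ would also have a spike in $J$. This would put $k+1$ spikes in $k$ columns, which is impossible. The same argument applies to rows. So a local optimum that contains a line through a spike contains the spike itself.

By Lemma 3.1(a), at most $s^2n^{k-2}$ local optima contain two or more spikes.

Suppose a local optimum $\lambda$ contains exactly one spike. Each of its other $k^2-1$ cells lies on a line of $\lambda$ that has no spike within $\lambda$. This line has a larger sum along $\lambda$ than every parallel outside line in $W$, and hence also in $W^0$. On $\mathcal G^*$, some parallel outside line has all its $U$-values along $\lambda$ at most $p$. By Step 1, the same is then true of the line in question. Thus all $k^2-1$ cells have $U_e\le p$. The expected number of $\lambda$ with this property is at most
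$$s\,n^{2k-2}p^{k^2-1}\le s\,n^{k-2+1/k+o(1)}=o(n^{k-1}).$$

**Step 4. Conclusion.** Since $N$ is tight, Steps 1–3 give
$$\frac{L-L^*}{n^{k-1}}+c_kN\to0\quad\text{in probability}.$$
The convergence also holds in mean square. Indeed, Lemma 3.1(a) gives $|L(W)-L(W^0)|\le2Nn^{k-1}$, the fourth moment of $N$ is bounded, and $L(W^0)\ne L^*$ only with negligible probability. Therefore
$$
\frac{L-\mathbb EL}{n^{k-1}}=\zeta_n+c_k(1-N)+o_{L^2}(1),\qquad\zeta_n=\frac{L^*-\mathbb EL^*}{n^{k-1}}.\tag{7.2}
$$
Here $\zeta_n$ is independent of $N$, while $N\Rightarrow\mathrm{Poisson}(1)$ and $\operatorname{Var}N\to1$. Proposition 7.2 gives $\mathbb E\zeta_n^2\le Cn^{-1+2/k}$.

If $k\ge3$, then $\zeta_n\to0$ in mean square, and (7.2) proves (a).

If $k=2$, then $\zeta_n$ is bounded in mean square, so (7.2) gives $\operatorname{Var}L\asymp n^2$. Every subsequence has a further subsequence along which $\operatorname{Var}L/n^2$ converges and $\zeta_n$ converges in law to some $\zeta$. The limit of $\widetilde L_n$ along it is a positive multiple of $\zeta+c_2(1-\mathrm{Poisson}(1))$, with independent summands. By Cramér's theorem [4], a sum of two independent variables is normal only if each is normal or constant. So this limit is not normal, which proves (b). ∎
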